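\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Eradication Regions of the Two-Virus SWIRS Model\\ on Directed Networks Can Be Arbitrary $G_\delta$ Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warning campaigns against malware are usually designed by means of an epidemic threshold. We examine this approach in the two-layer Susceptible-Warned-Infected-Recovered-Susceptible (SWIRS) model, where two viruses spread together with a warning. A constant campaign in $m$ designated clusters is called eradicating if a linearly stable disease-free equilibrium attracts all positive initial states. We determine exactly which sets of campaigns can be the eradicating ones. The rates are fixed rational numbers subject to explicit inequalities; chiefly, one virus spreads better among unwarned nodes and the other among warned nodes. The layers are weighted and directed, and need not be strongly connected. We prove that the possible sets are precisely the $G_\delta$ subsets of $[0,1]^m$, and for rational weights precisely the effectively $G_\delta$ subsets. For each $m$, one network with a single variable weight produces all of them, and it has a linearly stable disease-free equilibrium under every campaign. In particular, on some network a campaign eradicates the viruses if and only if its intensity is irrational. Deciding whether an eradicating constant campaign exists is $\Sigma^1_1$-complete, and the cheapest one can encode all true sentences of arithmetic.
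\end{abstract}

\section{Introduction}

Information about a virus travels through a network much as the virus does, and a defender can use one process against the other. The basic design question is which campaigns remove the infection, and which of them costs least. The expected answer is a threshold: a campaign succeeds when some quantity computed from the network falls below one.

Taynitskiy, Gubar, Fedyanin, Petrov and Zhu \cite{TGFPZ} introduced the SWIRS model to study such questions for two viruses and a self-propagating warning. They examined its disease-free equilibria and optimal controls. For a population divided into clusters, they sought conditions under which a constant control keeps the system free of malware at least cost. They left general network topologies for future work.

The goal of this paper is to find every form that the condition for global eradication by a constant warning campaign can take. Continuity of solutions forces the set of eradicating campaigns to be a countable intersection of open sets, that is, a $G_\delta$ set. We prove that this is the only restriction, provided that the rates satisfy the inequalities \eqref{H} below and that arbitrary weighted directed layers are allowed. The layers we use are triangular, as in the two-cluster experiment of \cite{TGFPZ}, and hence not strongly connected.

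For a single virus the threshold picture is a theorem; see \cite{LY} for SIS networks and \cite{GC} for SIRS networks. Two competing SIS viruses form a monotone system, which rules out complicated attractors \cite{YAL}. The influence of awareness on thresholds was studied in \cite{Funk,Granell}, and spectral conditions lead to tractable allocation problems in \cite{PSS,WNPP}. In the opposite direction, stability was recently proved undecidable for general polynomial vector fields \cite{Korda,SLL}, and global attractivity for the fluid equations of signed Hawkes processes \cite{BK}. Replicator dynamics can simulate Turing machines \cite{AFP} and can have noncomputable basin probabilities \cite{Hirota}. These works are the closest to ours. Our result describes the whole class of attainable parameter regions, within a prescribed mass-action model whose rates are the same in all clusters. One consequence is that the design problem lies above every level of the arithmetical hierarchy.

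The construction has three parts. First, the logarithm of a very small infected fraction changes at an almost constant speed, so it can serve as a register. Second, a system of such registers runs a program which measures the campaign with increasing precision. The infection can survive only if the program keeps finding the campaign outside one of the given open sets. Third, two viruses and a warning are enough to implement this system on a network. The main difficulty is to control \emph{all} positive solutions, although the implementation is exact at only finitely many points.

Several ingredients have a history. Logarithmic coordinates near heteroclinic cycles are classical \cite{HS}, and they encode counters in \cite{Hirota}. Computation with piecewise constant velocities comes from \cite{AMP}. Coding counters in piecewise affine maps, and restarting a machine to handle arbitrary configurations, are used in \cite{BBKPT}; see also \cite{KS}. Realizing a prescribed vector field as the slow dynamics of a population model is in the spirit of \cite{KV}.

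Section~\ref{sec:model} formulates the model, states the theorem and reduces it to two propositions. Section~\ref{sec:reduced} constructs a reduced model and analyses its global stability. Section~\ref{sec:network} realizes it on a network. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes.

\section{Deterministic meta-population model}\label{sec:model}

\subsection{Model formulation}

A network consists of $M$ clusters and two nonnegative matrices. The matrix $A=(a_{jl})$ carries warnings and $B=(b_{jl})$ carries the viruses $V_1,V_2$. The state of cluster $j$ is the probability vector $X_j=(S_j,W_j,I_{1j},I_{2j},R_j)$. The cluster is subject to the \emph{pressures}
\[
\lambda_j=u_{3j}+k\sum_l a_{jl}W_l,\qquad \mu_{qj}=\sum_l b_{jl}I_{ql},\quad q=1,2,
\]
where $u_{3j}$ is the intensity of the campaign. With the index $j$ omitted,
\begin{equation}\label{model}
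\begin{aligned}
\dot S&=-(\lambda+\beta^S_1\mu_1+\beta^S_2\mu_2)S+\gamma R,\\
\dot W&=\lambda S-(\sigma_3+\beta^W_1\mu_1+\beta^W_2\mu_2)W,\\
\dot I_1&=\mu_1(\beta^S_1S+\beta^W_1W)-\varepsilon\mu_2I_1-\sigma_1I_1,\\
\dot I_2&=\mu_2(\beta^S_2S+\beta^W_2W)+\varepsilon\mu_2I_1-\sigma_2I_2,\\
\dot R&=\sigma_1I_1+\sigma_2I_2+\sigma_3W-\gamma R .
\end{aligned}
\end{equation}
This is the meta-population model of \cite{TGFPZ} without treatment. (One term of its $W$-equation is printed there with $S_j$ in place of $W_j$; we use the form that conserves the population.) Throughout, the rates are fixed positive rational numbers with
\begin{equation}\label{H}
\beta^W_q\le\beta^S_q,\qquad \sigma_2\le\sigma_1\le\sigma_3,\qquad
\frac{\beta^S_1}{\sigma_1}>\frac{\beta^S_2}{\sigma_2},\qquad
\frac{\beta^W_1}{\sigma_1}<\frac{\beta^W_2}{\sigma_2}.
\end{equation}
For example, one may take $\beta^S=(0.5,0.35)$, $\beta^W=(0.1,0.3)$ and $\sigma=(0.05,0.04,0.06)$. The rates $k,\gamma,\varepsilon$ are unrestricted.

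We designate $m$ clusters as \emph{channels}. A \emph{campaign} $u\in[0,1]^m$ prescribes constant values of $u_{3j}$ in the channels, and $u_{3j}=0$ elsewhere. A state is \emph{positive} if all its coordinates are positive. An equilibrium is \emph{linearly stable} if its Jacobian, on the affine hull of the state space, is Hurwitz. A campaign is \emph{eradicating} if a linearly stable disease-free equilibrium attracts all positive states. The set of eradicating campaigns is the \emph{eradication region}.

\subsection{Structure of the eradication region}

Open sets $O_h\subset\R^m$, $h\in\N$, form an \emph{effective sequence} if one program, given $h$, lists open boxes with rational corners whose union is $O_h$. The set $[0,1]^m\cap\bigcap_hO_h$ is then called \emph{effectively $G_\delta$}.

\begin{theorem}\label{main}
Let the rates be positive rationals satisfying \eqref{H}, let $m\ge1$, and let $U\subset[0,1]^m$.
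\begin{itemize}
\item[(a)] $U$ is the eradication region of a network with nonnegative real weights if and only if $U$ is $G_\delta$.
\item[(b)] $U$ is the eradication region of a network with nonnegative rational weights if and only if $U$ is effectively $G_\delta$.
\end{itemize}
For a given $m$, all these sets are obtained from one network by changing one entry $a^*$ of $A$. In case (b), $a^*$ can be computed from a program for $U$. Each layer of this network is triangular in a suitable order of the clusters. Under every campaign it has a linearly stable disease-free equilibrium. For $u\notin U$, both viruses stay bounded away from zero along all solutions starting in some nonempty open set.
\end{theorem}

By the last statement, the constructed regions do not change if eradication is required only for almost all initial states.

The proof passes through a reduced model $x_i'=x_iF_i(x)$. Let $F:[0,\infty)^d\to\R^d$ be smooth, let $\cE\subset[0,20]^d$ be a finite set of rational points, and let $\cI\subset\{3,\dots,d\}$ be a set of $m$ \emph{input} indices. We call $(F,\cE,\cI)$ \emph{admissible} if the following conditions hold for some $K\ge1$ and all $i$.
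\begin{itemize}
\item[(A1)] $F_i\ge-K$, with equality when $\min(x_1,x_2)\le1$.
\item[(A2)] $F_i\le-1$ when $x_i\ge20$, and $F$ does not depend on $x_i$ in the range $x_i\ge22$.
\item[(A3)] On $\cE$, the values of $F_i$ are rational and exceed $1-K$. If $i\in\cI$, then $x_i=0$ and $F_i\in\{-\frac12,0,1\}$ on $\cE$.
\end{itemize}
A \emph{$\delta$-copy} of $F$ is a map $\hat F$ with $\|\hat F-F\|_{C^1([0,21]^d)}\le\delta$ such that, on $\cE$,
\[
\hat F_i=F_i\quad(i\notin\cI),\qquad \hat F_i=F_i-\Delta_i(F_i)\quad(i\in\cI),
\]
for some \emph{shifts} $\Delta_i:\{-\frac12,0,1\}\to[0,\delta]$. We always take $\delta\le\frac18$. The \emph{reading} of the copy is the vector $\vartheta\in[\frac12,\frac34]^m$ given by
\begin{equation}\label{reading}
\vartheta_i=\frac{\frac12+\Delta_i(-\frac12)}{1-\Delta_i(1)},\qquad i\in\cI.
\end{equation}
A \emph{$\delta$-solution} of $\hat F$ is a $C^1$ curve $x:[0,\infty)\to(0,21]^d$ such that
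\begin{equation}\label{dsol}
x_i'=x_i\big(\hat F_i(x)+e_i(s)\big),\qquad |e|\le\delta,\qquad
\int_{s_0}^{s_1}|e|\le\delta\Big(1+\int_{s_0}^{s_1}|x'|\Big)\quad\text{for all }s_0<s_1.
\end{equation}
Here and below, $|\cdot|$ is the maximum norm.

\begin{prop}\label{P1}
For every effective sequence $O_h\subset\R^m$ there are an admissible triple and $\delta>0$ such that the following holds for every $\delta$-copy, with reading $\vartheta$.
\begin{itemize}
\item[(i)] If $\vartheta\in\bigcap_hO_h$, then every $\delta$-solution tends to $0$.
\item[(ii)] Otherwise, all $\delta$-solutions starting in some nonempty open subset of $(0,20)^d$ satisfy $x_1,x_2\ge4$ forever.
\end{itemize}
\end{prop}

Put $q(2)=2$ and $q(i)=1$ for $i\ne2$.

\begin{prop}\label{P2}
Assume \eqref{H}. For every admissible triple and every $\delta>0$ there are a network with rational triangular layers and $m$ channels, a number $\eta>0$, and a rational function $\phi$ with rational coefficients, with the following properties. The function $\phi$ is continuous and strictly increasing on $[0,1]$, and $\phi(0)=\frac12$. To each campaign $u$ there corresponds a $\delta$-copy with reading $\vartheta_i=\phi(u_i)$ such that:
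\begin{itemize}
\item[(i)] For every positive solution of \eqref{model} and all large $t_0$, the functions
\[
x_i(s)=\eta^{-2}I_{q(i),i}(t_0+s/\eta),\qquad i=1,\dots,d,
\]
form a $\delta$-solution.
\item[(ii)] Given a nonempty open subset of $(0,20)^d$, there is a nonempty open set of positive states for which (i) holds with $t_0=0$ and with $x(0)$ in that subset.
\item[(iii)] There is a linearly stable disease-free equilibrium, and every positive solution with $x\to0$ converges to it.
\end{itemize}
The conclusions persist if one intensity $u_i$ is removed and is imitated by one additional entry of $A$, equal to a fixed rational multiple of $u_i$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
\step{Step I. Necessity.}
Let $\mathcal D$ be the set of pairs $(u,X)$ such that the solution from $X$ converges to a linearly stable disease-free equilibrium. A \emph{certificate} consists of a relatively open rational box of campaigns and a rational ellipsoid, with matrix $\mathsf P$, centred at a rational disease-free state. We require that, for all campaigns in the box, the field points strictly inward on the boundary of the ellipsoid, and its Jacobian $\mathsf J$ satisfies $\mathsf J^{T}\mathsf P+\mathsf P\mathsf J\prec0$ on the ellipsoid.

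The flow then contracts the ellipsoid to a linearly stable equilibrium. This equilibrium is a disease-free state, because it attracts the centre. Conversely, by the Lyapunov equation, every linearly stable disease-free equilibrium lies inside the ellipsoid of a certificate for its campaign. Thus $(u,X)\in\mathcal D$ exactly when the solution is, at some rational time, in the interior of an ellipsoid certified for $u$. Hence $\mathcal D$ is relatively open.

Let $\Omega_h$ be the compact set of states with all coordinates at least $1/(h+5)$. The eradication region is
\[
\bigcap_h\big\{u:\{u\}\times\Omega_h\subset\mathcal D\big\},
\]
and by compactness each set in the intersection is relatively open. For rational weights, certificates can be recognized by Tarski's decision procedure, and the flow can be computed with error bounds. So we can list rational boxes whose union meets the parameter and state space in $\mathcal D$, and search for finite covers. The region is therefore effectively $G_\delta$, uniformly in the weights.

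\step{Step II. A universal sequence.}
For $n\ge1$ let $\Theta_n=(\frac12+4^{-n},\frac12+2\cdot4^{-n})$. Assign programs computably to the even $n$, each program to infinitely many $n$, and let $O_h^n\subset\R^m$ be the sequence listed by the program of $n$. Let $(h_j,\mathcal B_j)_{j\ge0}$ enumerate all pairs of a natural number and a rational open box. Define an effective sequence in $\R^{1+m}$ by
\[
\mathcal O_h=\bigcup_{n\text{ even}}\Theta_n\times O^n_h\ \cup
\bigcup_{n\text{ odd}}\ \bigcup_{j:\,h_j=h}
\big\{\vartheta_0\in\Theta_n:\operatorname{frac}(4^{n+j}\vartheta_0)>\tfrac12\big\}\times\mathcal B_j .
\]
For even $n$, the section of $\bigcap_h\mathcal O_h$ at any $\vartheta_0\in\Theta_n$ is $\bigcap_hO_h^n$. For odd $n$, we can select any set of indices $j$ by choosing the base-$4$ digits of $\vartheta_0$ after the $n$th in $\{1,2\}$. So every $G_\delta$ subset of $\R^m$ is a section over every $\Theta_n$ with $n$ odd.

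\step{Step III. Sufficiency.}
Apply both propositions to $(\mathcal O_h)$, with $m+1$ channels numbered from $0$. In the resulting network, $(u_0,u)$ is eradicating exactly when $(\phi(u_0),\dots,\phi(u_m))\in\bigcap_h\mathcal O_h$. Otherwise both viruses persist from an open set of states.

Extend $\phi$ with slope one outside $[0,1]$. Acting coordinatewise, it is a homeomorphism of $\R^m$ that maps rational boxes to rational boxes. It therefore preserves $G_\delta$ sets and effective sequences. Write $U=[0,1]^m\cap\bigcap_hO_h$. Since $\phi([0,1])$ contains $\Theta_n$ for all large $n$, there is $u_0$ for which the section at $\phi(u_0)$ is $\bigcap_h\phi(O_h)$. In the effective case we only need $\phi(u_0)\in\Theta_n$ for a suitable even $n$, and a rational $u_0$ is found by search. Finally, replace channel $0$ by the entry $a^*$ that imitates $u_0$.
\end{proof}

\section{The reduced model}\label{sec:reduced}

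In this section we prove Proposition~\ref{P1}.

\subsection{A machine that tests the reading}

Our machine has finitely many states, finitely many counters with values in $\N\cup\{\infty\}$, and $m$ real \emph{probes} $z_i\in[0,1]$. The current state and the set of zero counters determine the next state and an increment in $\{-1,0,1\}$ for each counter. Zero is never decremented, and $\infty\pm1=\infty$. They also determine one of the following operations for each probe:
\[
z_i\mapsto z_i,\qquad z_i\mapsto\vartheta_i\ \ \text{(reload)},\qquad
z_i\mapsto\min\big(1,(2z_i-\mathsf d)^+\big),\quad \mathsf d\in\{0,\tfrac12,1\}.
\]
The probes do not influence the states or the counters. One state is \emph{marked}, and it reloads all probes. Another is the \emph{test} state. A visit to the test state is a \emph{hit} if $z\in[\frac14,\frac34]^m$, and a \emph{miss} if some $z_i\in\{0,1\}$. A run is \emph{recurrent} if it is in the marked state at infinitely many times $n_0<n_1<\cdots$.

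\begin{lemma}\label{Lmachine}
There is a machine with the following properties for all $\vartheta\in[\frac12,\frac34]^m$. Every recurrent run has finite counters and satisfies $n_{j+1}\le2n_j+C$, with $C$ depending on the run. If $\vartheta\in\bigcap_hO_h$, every recurrent run has infinitely many hits. Otherwise, there is a recurrent run with $n_0=0$ in which every test is a miss.
\end{lemma}

\begin{proof}
A reload followed by the digits $\mathsf d_1,\dots,\mathsf d_r$ gives
\[
z_i=\min\big(1,(2^r(\vartheta_i-\mathsf a_i))^+\big),\qquad \mathsf a_i=\textstyle\sum_l\mathsf d_l2^{-l}.
\]
Here $\mathsf a_i$ can be any multiple of $2^{-r-1}$ in $[0,1-2^{-r}]$. The test is then a miss if $\vartheta$ is outside the open cube $\prod_i(\mathsf a_i,\mathsf a_i+2^{-r})$. It is a hit if $\vartheta$ is in the concentric closed cube of half the side. For large $r$, these smaller cubes cover $[\frac12,\frac34]^m$.

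Counter machines are universal \cite{Minsky}. Hence there is a nonterminating routine which, given $h$, tests in turn all such open cubes that lie in a listed box of $O_h$. It produces a hit if $\vartheta\in O_h$, and only misses otherwise.

Our machine has two counters $h,h'$ besides its work counters. From the marked state it performs the following round. It empties the work counters, copies $h$ and $h'$ by counting them down and restoring them, and increases $h'$ by one. It then runs the routine on the copy of $h$, for as many steps as the copy of $h'$ indicates, and returns to the marked state.

A round ends only if all counters are finite. In a recurrent run, $h$ has the same value at all marked times, and $h'$ grows by one per round. So round $j$ takes at least $j$ and at most $O(j+1)$ steps, which gives the bound on $n_{j+1}$. If $\vartheta\in O_h$, every late round contains a hit. If $\vartheta\notin O_h$, start in the marked state with this $h$ and all other counters zero.
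\end{proof}

Number the states $\mathsf q=1,\dots,\mathsf Q$. We code a configuration with counters $\nu_l$ by
\[
\xi=\big(\mathsf q/\mathsf Q,\ (4^{-\nu_l})_l,\ z\big).
\]
To each state and set of zero counters we assign an outer and an inner \emph{cell}, defined by the following conditions.
\begin{center}
\begin{tabular}{l|c|c}
 & outer cell & inner cell\\ \hline
distance of the first coordinate from $\mathsf q/\mathsf Q$ & $\le1/(4\mathsf Q)$ & $\le1/(8\mathsf Q)$\\
coordinate of a zero counter & $[3/4,5/4]$ & $[7/8,9/8]$\\
coordinate of a nonzero counter & $[0,1/2]$ & $[0,3/8]$\\
each probe & $[0,2]$ & $[0,9/8]$\\
in the test state, in addition & $z\notin(1/5,4/5)^m$ & $z\notin(1/8,7/8)^m$
\end{tabular}
\end{center}
The outer cells are pairwise disjoint, and each is a finite union of compact rational boxes. Within the nonnegative orthant, they are neighbourhoods of the inner cells. We choose three continuous functions on this orthant.
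\begin{itemize}
\item The map $f(\xi,\vartheta)$ has coordinates in $[0,2]$ and performs the corresponding step on each outer cell. It writes the code of the next state, multiplies each counter coordinate by $4$, $1$ or $\frac14$, and applies the probe operations.
\item The \emph{reward} $f_+(\xi)\in[0,1]$ equals $1$ on the outer cells of the marked state and $0$ on the other outer cells.
\item The \emph{penalty} $f_-(\xi)\in[0,1]$ equals $0$ on the inner cells and $1$ outside the outer cells.
\end{itemize}
All three can be built from rational affine functions by linear combinations, maxima and minima, since the distance to a box has this form. For instance, if $f^{\mathcal C}$ is the formula required on the outer cell $\mathcal C$, take $f=\max_{\mathcal C}\big(\min(2,f^{\mathcal C})-C\dist(\xi,\mathcal C)\big)^+$ coordinatewise, with $C$ a large integer.

\subsection{Transfers between registers}

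Let $c$ be a vector of nonnegative real \emph{registers}. A \emph{transfer} $p$ is given by a vector $g_p$ for which $D_p=\{i:g_{pi}>0\}$ is nonempty. Its duration and its result are
\[
\tau_p(c)=\min_{i\in D_p}c_i/g_{pi},\qquad T_p(c)=c-\tau_p(c)g_p .
\]
We use rational vectors whose positive entries equal $1$. Draining one register adds any nonnegative rational multiples of it to other registers. With scratch registers, this gives emptying, copying and nonnegative linear combinations. Draining two registers together leaves $(c_i-c_j)^+$ in the first. If signed numbers are stored as differences, we can thus evaluate every expression built from rational linear forms by linear combinations, maxima and minima.

We use a \emph{scale} register $Z$, a block of data registers $\zeta=Z\xi$, scratch registers, and $m$ input registers. The program is the following list of transfers $p=1,\dots,P$.
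\begin{enumerate}
\item Empty the scratch registers.
\item For each input register $i$, make a copy of $Z$ and then perform three consecutive transfers. Empty register $i$. Drain the copy of $Z$, with $g_{pi}=-\frac12$. Drain register $i$ into an empty scratch register. In all other transfers, $g_{pi}=0$.
\item Regard the numbers obtained in item 2 as $Z\vartheta_i$. Replace $(Z,\zeta)$ by $10Z(1,f(\xi,\vartheta))$. Leave the values $Zf_-(\xi)$, $Zf_+(\xi)$ and $Z$, formed from the old data, in three scratch registers, and empty the other scratch registers.
\item Drain these three registers in turn. These are the \emph{penalty}, \emph{reward} and \emph{pause} transfers.
\item Drain a scratch register that was already empty before the pause. This is the \emph{toll} transfer, $p=P$.
\end{enumerate}
Item 3 is possible because the expressions for $f,f_\pm$ become homogeneous when each constant is multiplied by $Z$. The homogeneous expressions vanish at $Z=0$, by continuity.

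For a $\delta$-copy, the entry $g_{pi}$ of an input register is replaced by $g_{pi}-\Delta_i(g_{pi})$. From now on, $T_p$ and $\tau_p$ refer to these shifted vectors. They are Lipschitz, uniformly in the shifts. Item 2 now yields $Z\vartheta_i$ with $\vartheta$ given by \eqref{reading}. So the program maps every $c$ to a vector with scale and data $10Z(1,f(\xi,\vartheta))$ and with empty scratch registers. The input registers end with at most $\delta\sum_p\tau_p$, which is at most $|c|/20$ for small $\delta$.

\subsection{The vector field}

Write $x=(x_1,x_2,w,y)$, with one coordinate $y_i$ for each register. The input indices are those of the input registers. Put
\[
(x_1,x_2)=(10,10)+\rho(\cos\theta,\sin\theta),\qquad c_i=(-\log y_i)^+,\qquad H=-\log w .
\]
The angle $\theta$ is a clock that selects the transfer. The variable $w$ is an alarm that causes extinction when it becomes large. We call $H$ the \emph{credit}.

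\step{Clock and registers.}
Choose disjoint closed arcs $J_1,\dots,J_{P+1}$ in cyclic order. Choose a smooth function $\omega(\theta)$ with two simple zeros in the interior of each $J_p$, $p\le P$, negative between them and positive elsewhere. Let the first zero $\theta_p$ have rational sine and cosine. Choose a smooth bounded $\omega_1(\theta,y)\ge0$ such that, for $\theta\in J_p$ and $p\le P$,
\[
\omega_1=0\ \text{ if }\max_{i\in D_p}y_i\le1,\qquad
\omega+\omega_1\ge1\ \text{ if }\max_{i\in D_p}y_i\ge2 .
\]
On the annulus $1\le\rho\le6$, let $F_{y_i}$ be a smooth function of $(\theta,y_i)$ that is at most $-1$ for $y_i\ge20$. For $\theta\in J_p$ and $p\le P$ we require
\[
F_{y_i}=1\quad(i\in D_p,\ y_i\le3),\qquad F_{y_i}=g_{pi}-y_i\quad(i\notin D_p,\ y_i\le21).
\]
A constant is called \emph{primary} if it depends only on the choices made so far.

\step{Two parameters.}
Let $\alpha_p=2$ for the penalty transfer, $\alpha_p=-1$ for the reward transfer, and $\alpha_p=0$ for the other $p<P$. The toll rate $\alpha_P\in\N$ and a number $L$ will be fixed below. We subtract from the component of the scale register a large multiple of a bump function of $\theta$ supported in $J_{P+1}$. The angular speed between $J_P$ and $J_1$ will be bounded above and below by positive primary constants, and $y_i\le21$. So the multiple can be chosen to ensure $Z\ge L$ at the entry to $J_1$ after each passage through $J_{P+1}$.

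\step{The remaining components.}
We require the following.
\begin{itemize}
\item[(F1)] If $1\le\rho\le6$ and $w\le3$, the field $(x_1F_1,x_2F_2)$ is $\rho'=(\rho-3)(\rho-4)$, $\theta'=\omega+\omega_1$.
\item[(F2)] $F_1,F_2\le-1$ if $\min(x_1,x_2)\le2$ or $w\ge4$.
\item[(F3)] $F_w=\alpha_p+w$ if $2\le\rho\le5$, $w\le5$ and $\theta\in J_p$, $p\le P$.
\item[(F4)] $F_w\ge1$ if $\min(x_1,x_2)\ge2$, $w\le5$, and either $w\ge2$ or $\rho\notin(1,6)$.
\end{itemize}
These conditions and the inequalities in (A2) are convex, and they can be met near each point. A partition of unity gives a smooth $F$. We compose it with a smooth truncation of each variable between $21$ and $22$. We then take $K>1+\sup|F|$ and interpolate to $-K$ in the zone $1\le\min(x_1,x_2)\le2$. This gives (A1) and (A2), and preserves all the requirements.

Let $\cE_p$ consist of the points with $\rho\in\{3,4\}$, $\theta=\theta_p$, $y=0$ and $w=0$. For the reward transfer, add the corresponding points with $w=1$. Then $\cE=\bigcup_{p\le P}\cE_p$ satisfies (A3). Its points are equilibria of $x_i'=x_i\hat F_i(x)$ for every $\delta$-copy. The number $\delta$ is chosen last, as small as the arguments below require.

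\subsection{Global stability analysis}

A $\delta$-solution is \emph{running} while $2\le\rho\le5$ and $w\le2$. The angle of a running solution increases outside the interiors of $J_1,\dots,J_P$. \emph{Phase} $p$ lasts from the entry to $J_p$ until the entry to $J_{p+1}$. Its \emph{waiting time} $\tau$ is the time until $y_i\ge1$ for some $i\in D_p$. The following auxiliary lemma shows that a phase performs its transfer with only a logarithmic error.

\begin{lemma}\label{Lphase}
There is a primary constant $C_1$ such that, for any $\alpha_P$ and $L$, there is a constant $C$ with the following property for small $\delta$. A running solution completes each phase. If $c,H$ are the values at the beginning of phase $p$, and $c^+,H^+$ the values at its end, then:
\begin{itemize}
\item[(a)] $|\tau-\tau_p(c)|+|c^+-T_p(c)|\le C_1\log(2+|c|)$, and $\tau\ge\frac12\min_{i\in D_p}c_i$;
\item[(b)] $c_i^+\ge\log\tau-\frac14\log(2+\tau)-C_1$ for $i\notin D_p$;
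\item[(c)] $H^+\le H-\alpha_p\tau+C_1\log(2+|c|)+C$;
\item[(d)] as long as $w\le\frac12$, the credit is at least $H-\max(\alpha_p,0)\tau_p(c)-C\log(2+|c|)$. If $w\le\frac12$ throughout the phase, then $H^+\ge H-\alpha_p\tau_p(c)-C\log(2+|c|)$.
\end{itemize}
\end{lemma}

\begin{proof}
\step{Step I.}
While $\theta\in J_p$, each $y_i\le3$ with $i\in D_p$ has logarithmic growth rate in $[\frac12,2]$. Hence
\[
\tfrac12\min_{D_p}c_i\le\tau\le2\min_{D_p}c_i .
\]
Within two time units after the waiting time, either $\theta$ has left $J_p$, or some such $y_i$ has reached $2$ and stays above $2$ until $\theta$ leaves. The rest of the phase therefore has length bounded by a primary constant. It changes $c$ by at most a primary constant, and $H$ by at most $C$.

\step{Step II.}
During the waiting time, $\omega_1=0$. So $\theta$ cannot pass the midpoint between the two zeros of $\omega$ in $J_p$. Let $\Delta^p$ be the constant value of $F-\hat F$ on $\cE_p$, and write
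\[
x_i'=x_i\big(F_i(x)-\Delta^p_i+\tilde e_i\big),\qquad \Xi=\int|\tilde e| .
\]
All integrals are over the waiting time. We have $|\tilde e|\le C\delta\dist(x,\cE_p)+|e|$. Since $\cE_p$ consists of equilibria, we also have $|x'|\le C(\dist(x,\cE_p)+|e|)$. For small $\delta$, \eqref{dsol} gives
\begin{equation}\label{Xi1}
\Xi\le C\delta\Big(1+\int\dist(x,\cE_p)\Big).
\end{equation}

Each of $\rho$ and $\theta$, and also $w$ when $\alpha_p=-1$, satisfies a scalar equation $v'=\varphi(v)+O(|\tilde e|)$ on a compact interval where $\varphi$ has only simple zeros. If $\Psi$ is a primitive of $\operatorname{sign}\varphi$, then $(\Psi(v))'\ge|\varphi(v)|-C|\tilde e|$ almost everywhere. So the distance from $v$ to the zeros of $\varphi$ has integral at most $C(1+\Xi)$.

For $i\in D_p$, exponential growth gives $\int y_i\le2$. For $i\notin D_p$ we have $y_i'\le y_i(|\tilde e|-y_i)$. The derivative of $s\mapsto\exp\int^sy_i$ is thus at most $21e^{\Xi}$, and
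\begin{equation}\label{idle}
\int y_i\le\log(1+21\tau)+\Xi .
\end{equation}
The same argument in reversed time applies to $w$ when $\alpha_p\ge0$. Altogether, $\int\dist(x,\cE_p)\le C(\log(2+\tau)+\Xi)$. Together with \eqref{Xi1}, this yields for small $\delta$
\begin{equation}\label{Xi2}
\Xi\le\tfrac14\log(2+\tau),\qquad \int\dist(x,\cE_p)\le C\log(2+\tau).
\end{equation}

\step{Step III.}
Integrate the equations for $\log y_i$ and use \eqref{idle} and the first bound in \eqref{Xi2}. This gives (a) with a primary constant. For $i\notin D_p$ we have $(1/y_i)'\ge1-|\tilde e|/y_i$. So $1/y_i\ge\tau e^{-\Xi}$ at the end of the waiting time, which gives (b). Statement (c) follows from $(\log w)'\ge\alpha_p-|\tilde e|$.

Step II also applies to every initial part of the waiting time, and bounds its length by $\tau_p(c)+C\log(2+|c|)$. If $w\le\frac12$, then $w\le\dist(x,\cE_p)$. Hence (d) follows from $(\log w)'\le\alpha_p+w+|\tilde e|$ and \eqref{Xi2}.
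\end{proof}

A \emph{cycle} begins at each entry to $J_1$. Let $Z_n$, $\zeta_n=Z_n\xi_n$, $H_n$ and $N_n=|c|$ be the values at the beginning of cycle $n$, and put $\Lambda_n=\log(2+N_n)$. We apply Lemma~\ref{Lphase} to the $P$ phases and use the Lipschitz property of the transfers. For some primary integer $C_0$, every register other than the scale ends the cycle within $C_0\Lambda_n$ of the result of the program. Moreover,
\begin{gather}
\max(L,\,10Z_n-C_0\Lambda_n)\le Z_{n+1}\le10Z_n+C\Lambda_n,\label{Zrec}\\
H_{n+1}\le H_n+Z_n(f_+-2f_-)(\xi_n)-\alpha_P\tau_n^{\rm toll}+C_0\Lambda_n+C,\label{Hrec}
\end{gather}
where $\tau_n^{\rm toll}$ is the waiting time of the toll phase. We now fix $\alpha_P=8C_0$. We also fix $L$ so that $3C_0\log(2+N)\le N/20$ for all $N\ge L$.

For $Z_n\ge L$ it follows that
\[
N_{n+1}\le2Z_{n+1}+N_n/10,\qquad Z_{n+1}\ge10Z_n-N_n/60 .
\]
Call cycle $n$ \emph{regular} if $Z_n\ge L$ and $N_n\le3Z_n$. A regular cycle is followed by a regular one, and $Z_{n+1}\ge9Z_n$. If $Z_n\ge L$ and cycle $n+1$ is not regular, then $N_{n+1}\le0.3N_n$. This cannot go on forever, since $N_{n+1}\ge L$. So all late cycles of a solution that keeps running are regular. For regular cycles,
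\begin{equation}\label{eps}
\epsilon_n:=|\xi_{n+1}-f(\xi_n,\vartheta)|\le C\frac{\log Z_n}{Z_n},\qquad\text{and hence}\qquad \sum_n4^n\epsilon_n<\infty .
\end{equation}
If cycle $0$ is regular, this sum tends to zero uniformly as $Z_0\to\infty$.

\begin{proof}[Proof of Proposition \ref{P1}]
In Steps I--III we consider a $\delta$-solution that does not tend to $0$, and show that $\vartheta\notin\bigcap_hO_h$.

\step{Step I. The solution is eventually running.}
If $\min(x_1,x_2)\le2$ at some time, then (F2) and (A1) give $x\to0$. So this never happens. If $w\ge2$ at some time, then (F4) brings $w$ above $4$ for good, and (F2) leads to the previous case. So $w<2$ always.

By (F1), $\rho'\ge1$ whenever $\rho\in[1,2]\cup[5,6]$. Hence either $\rho\in[2,5]$ for all large times, or $\rho\notin(1,6)$ for all large times. In the second case (F4) brings $w$ to $2$, which is impossible. The solution therefore runs through infinitely many cycles, and $H_n>-\log2$.

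\step{Step II. It must earn infinitely many rewards.}
For large $n$, the waiting time of the pause phase is at least $Z_n/2$. By Lemma~\ref{Lphase}(b), the register of the toll transfer then holds at least $\frac12\log Z_n$. By Lemma~\ref{Lphase}(a), $\tau_n^{\rm toll}\ge\frac14\log Z_n$. Since $\Lambda_n=\log Z_n+O(1)$, inequality \eqref{Hrec} gives, for large $n$,
\begin{equation}\label{Hrec2}
H_{n+1}\le H_n+Z_n(f_+-2f_-)(\xi_n)-1 .
\end{equation}
As $Z_{n+1}\ge9Z_n$, we obtain $H_n\le Z_n/8+O(1)$. If $f_-(\xi_n)=1$, then $H_{n+1}\le-7Z_n/8+O(1)$, which is impossible for large $n$. Thus $\xi_n$ eventually lies in outer cells. By \eqref{Hrec2}, infinitely many of these cells belong to the marked state.

\step{Step III. It follows a run of the machine.}
By \eqref{eps}, the states of successive cells eventually obey the transition rule. Fix a counter. Let $v_n$ be its coordinate in $\xi_n$, and let $\Sigma_n$ be the sum of the increments prescribed for it from some late cycle up to cycle $n-1$. By \eqref{eps}, $4^{\Sigma_n}v_n$ has a limit $v_\infty$, and
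\[
|v_n-4^{-\Sigma_n}v_\infty|\le\sum_{l\ge n}4^{l+1-n}\epsilon_l\to0 .
\]
For large $n$, therefore, $4^{-\Sigma_n}v_\infty\in[0.7,1.3]$ when the cell declares the counter zero, and $4^{-\Sigma_n}v_\infty\le0.6$ otherwise.

Suppose that the first case occurs infinitely often. Then $\Sigma_n$ has the same value $\Sigma^*$ at all its late occurrences, and is larger at all other late times. We give the counter the value $\Sigma_n-\Sigma^*$. If the first case occurs finitely often, we give the counter the value $\infty$. In this way the late cells describe a recurrent run.

Index this run by the cycles, and let $n_j$ be its marked times. The probes are reloaded at these times, and the probe operations are $2$-Lipschitz. By Lemma~\ref{Lmachine}, for $n_j<n\le n_{j+1}$ the probe coordinates of $\xi_n$ differ from the probes of the run by at most
\begin{equation}\label{probe}
\sum_{l=n_j}^{n-1}2^{n-l}\epsilon_l\le C\sum_{l\ge n_j}2^l\epsilon_l ,
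\end{equation}
which tends to zero. At a late hit, the probe coordinates would lie in $(\frac15,\frac45)^m$, so $\xi_n$ would not be in an outer cell. The run thus has finitely many hits, and Lemma~\ref{Lmachine} gives $\vartheta\notin\bigcap_hO_h$. This proves (i).

\step{Step IV. Persistence.}
Let $\vartheta\notin\bigcap_hO_h$. Take the run of Lemma~\ref{Lmachine} in which all tests are misses, and let $\xi^*$ code its initial configuration. Choose a large $Z^*$ and then a large $H^*$. Consider a small open set of initial points with $\rho$ near $3$, $\theta$ just before $J_1$, and $H$ near $H^*$. Let $(Z,\zeta)$ be near $Z^*(1,\xi^*)$, and the other registers near $0$. Cycle $0$ is then regular, and $|\xi_0-\xi^*|=O(1/Z^*)$.

As long as $w\le\frac12$, condition (F1) keeps $\rho$ in $[\frac52,\frac72]$. So the solution is running and $x_1,x_2\ge4$. We claim that during this time each $\xi_n$ lies in the inner cell prescribed by the run. Suppose that this holds before cycle $n$. If a counter of the run has the value $\nu(n)$ at time $n$, then its coordinate $v_n$ satisfies
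\[
|4^{\nu(n)}v_n-1|\le4^{\nu(0)}\Big(|\xi_0-\xi^*|+\sum_{l<n}4^{l+1}\epsilon_l\Big).
\]
The error in the state coordinate is at most $\epsilon_{n-1}$, and the errors in the probes are bounded by \eqref{probe}. All these bounds are uniformly small when $Z^*$ is large. Since every test is a miss, the claim follows.

Hence $f_-(\xi_n)=0$. By Lemma~\ref{Lphase}(d), the credit stays above $H_n-C\log Z_n$ during cycle $n$, and
\[
H_{n+1}\ge H_n+Z_nf_+(\xi_n)-C\log Z_n .
\]
By \eqref{Zrec}, $Z_n\le11^nZ_0$ for large $Z^*$. The total loss up to the end of cycle $n$ is therefore at most $C(n+1)(\log Z_0+3n)$. For $n_j<n\le n_{j+1}$, the reward already received is at least $9^{n_j}\ge3^{n-C}$. So the credit stays above $H^*-C'$, where $C'$ does not depend on $H^*$. For large $H^*$, the alarm never reaches $\frac12$. This proves (ii).
\end{proof}

\section{Realization on a meta-population network}\label{sec:network}

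In this section we prove Proposition~\ref{P2}. From now on, $c$ denotes positive constants.

\subsection{Stability analysis of a single cluster}

Write \eqref{model} as $\dot X=XQ(\mathbf p)$, where $\mathbf p=(\lambda,\mu_1,\mu_2)$ and $Q$ is a Markov generator. Every state leads to $S$, so there is a unique stationary vector $\pi(\mathbf p)$. By the matrix-tree formula, $\pi$ is a rational function whose denominator is positive on the closed orthant, and it is linear-fractional in $\lambda$. Put
\[
G_q(\lambda)=\frac{(\beta^S_q\pi_S+\beta^W_q\pi_W)(\lambda,0,0)}{\sigma_q}
=\frac{\beta^S_q\sigma_3+\beta^W_q\lambda}{\sigma_q\big(\sigma_3+(1+\sigma_3/\gamma)\lambda\big)} .
\]
By \eqref{H}, $G_q'<0$, and there are rational $\lambda^{(1)},\lambda^{(2)}>0$ with
\begin{equation}\label{cross}
G_1(\lambda^{(1)})>G_2(\lambda^{(1)}),\qquad G_2(\lambda^{(2)})>G_1(\lambda^{(2)}).
\end{equation}
We write $\cK v(t)=\int_0^te^{-c(t-s)}v(s)\,ds$. The constant $c$ may be decreased finitely many times.

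\begin{lemma}\label{Ltrack}
Let $\dot X=XQ(\mathbf p(t))$ and $Y=\pi(\bar{\mathbf p}(t))$, where the nonnegative pressures $\mathbf p$ and $\bar{\mathbf p}$ are continuous and $C^1$, respectively. Then, with constants depending only on the rates,
\[
|X-Y|(t)\le Ce^{-ct}|X-Y|(0)+C\,\cK\big(|\mathbf p-\bar{\mathbf p}|+|\dot Y|\big)(t).
\]
\end{lemma}

\begin{proof}
Consider the Markov chain with generator $Q(\mathbf p(t))$ on a time interval of length two, say $[0,2]$. It leaves $\{W,I_1,I_2\}$ only for $R$, at a rate of at least $\sigma_2$.

Suppose that the exit rate of $S$ has integral at most one over $[0,1]$. Then, from any state, the chain is in $S$ at time $1$ with probability at least $(1-e^{-\sigma_2/2})(1-e^{-\gamma/2})e^{-1}$. In the opposite case, from any state, it is in $R$ at time $2$ with probability at least $(1-e^{-1})(1-e^{-\sigma_2})e^{-2\gamma}$. By Doeblin's argument, the propagator contracts vectors of sum zero exponentially, uniformly in $\mathbf p$. It remains to apply variation of constants to
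\[
\tfrac{d}{dt}(X-Y)=(X-Y)Q(\mathbf p)+Y\big(Q(\mathbf p)-Q(\bar{\mathbf p})\big)-\dot Y. \qedhere
\]
\end{proof}

\begin{lemma}\label{Lpoisson}
Fix $\lambda>0$ and $q$, and put $\beta(X)=\beta^S_qS+\beta^W_qW$. There are a column vector $\ell$ and $c_*>0$ such that, for all states $X$ and all $\mu_1,\mu_2\ge0$,
\[
XQ(\lambda,\mu_1,\mu_2)\ell\le\sigma_qG_q(\lambda)-\beta(X)-c_*\mu_q\beta(X).
\]
In particular, $\beta(\pi(\lambda,\mu_1,\mu_2))\le\sigma_qG_q(\lambda)$.
\end{lemma}

\begin{proof}
Put $\bar\beta=\sigma_qG_q(\lambda)<\beta^S_q$ and
\[
\ell=\Big(\frac{\bar\beta}{\gamma},\ \frac{\beta^W_q-\bar\beta}{\sigma_3},\ -\frac{\bar\beta}{\sigma_1},\ -\frac{\bar\beta}{\sigma_2},\ 0\Big)^{T}.
\]
Substitution gives $XQ(\lambda,0,0)\ell=\bar\beta-\beta(X)$. In particular, $\lambda(\ell_W-\ell_S)=\bar\beta-\beta^S_q<0$. With \eqref{H}, we obtain $\ell_S>\ell_W>\ell_{I_1}\ge\ell_{I_2}$. So no infection or superinfection increases $\ell$, and we can take $c_*=\ell_W-\ell_{I_1}$.
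\end{proof}

The \emph{beacon} is a cluster whose only incoming link is a warning loop of weight $2\sigma_3/k$. Its infected fractions decay exponentially. With $W^*=\gamma/(2\gamma+2\sigma_3)$, its equations read
\begin{align*}
\dot W&=2\sigma_3W(S-\tfrac12),\\
\dot S&=-(2\sigma_3S+\gamma)(W-W^*)-(2\sigma_3W^*+\gamma)(S-\tfrac12)-\gamma(I_1+I_2).
\end{align*}
The standard Lyapunov function
\[
W-W^*\log W+\int_{1/2}^S\frac{2\sigma_3(s-\frac12)}{2\sigma_3s+\gamma}\,ds
\]
is bounded below, and its derivative is at most $-c(S-\frac12)^2+C(I_1+I_2)$. Barbalat's lemma gives $S\to\frac12$ and $\dot S\to0$, and hence $W\to W^*$, along every positive solution. The limit is linearly stable, so the convergence is exponential.

\subsection{Feed-forward circuits}

Given $x\in[0,\infty)^d$, \emph{sensor} $i$ is a cluster with $\mu_{q(i)}=x_i$ and with the other two pressures zero. Its stationary state is an affine function of
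\[
\psi_i=\frac{x_i}{x_i+\varrho_{q(i)}},\qquad \varrho_q=\frac{\sigma_q\gamma}{\beta^S_q(\sigma_q+\gamma)},
\]
and its infected fraction is a positive multiple of $\psi_i$.

A \emph{circuit} consists of the beacon, the sensors and a finite list of \emph{relays}. A relay receives virus links from sensors and earlier relays, and warning links from the beacon and earlier relays. All weights are rational. The stationary states of the relays are rational functions of $\psi$, smooth on $[0,1]^d$. An \emph{output} of the circuit is a function
\begin{equation}\label{output}
\mathsf a_0-\sum_l\mathsf a_lW_l(\psi),
\end{equation}
where the sum is over the relays, all coefficients are rational, and $\mathsf a_l\ge0$ in the sum. Both viruses are used in the next lemma.

\begin{lemma}\label{Lcircuit}
Let $\Phi\ge0$ be smooth on $[0,1]^d$ and vanish near $\{\psi_1\psi_2=0\}$. Then $\Phi$ plus any constant is a $C^1$ limit of outputs of circuits.
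\end{lemma}

\begin{proof}
Let $\cW$ be the $C^1$ closure of the set of stationary warning pressures that circuits can supply to a new relay. Define $\cV$ in the same way for the pairs $(\mu_1,\mu_2)$. These are closed convex cones, and $1\in\cW$. If $\lambda\in\cW$ and $\mu\in\cV$, then $\pi_W(\lambda,\mu)\in\cW$ and $(\pi_{I_1},\pi_{I_2})(\lambda,\mu)\in\cV$. All limits below hold in $C^1$, because $\pi$ is smooth.

\step{Step I. Separating the viruses.}
Replace $\mu$ by $t\mu$, divide by $t$, and let $t\to0$. This shows that
\[
(G_1(\lambda)\mu_1,\,G_2(\lambda)\mu_2)\in\cV .
\]
Iterate this with $\lambda=\lambda^{(1)}$ or $\lambda^{(2)}$, and rescale. By \eqref{cross}, $(\mu_1,0)$ and $(0,\mu_2)$ belong to $\cV$. Hence $\cV=\cV_1\times\cV_2$, and $\psi_i\in\cV_{q(i)}$.

\step{Step II. Inhibition.}
In the same way, linearizing $\pi$ in one pressure gives the implications
\[
\begin{array}{lcl}
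v\in\cV_q,\ g\in\cW&\Longrightarrow& vG_q(g)\in\cV_q,\\[2pt]
v\in\cW,\ g\in\cV_q&\Longrightarrow& v(1+g/\varrho_q)^{-1}(\sigma_3+\beta^W_qg)^{-1}\in\cW,\\[2pt]
v\in\cV_1,\ g\in\cV_2&\Longrightarrow& v(1+g/\varrho_2)^{-1}(\sigma_1+\varepsilon g)^{-1}\in\cV_1 .
\end{array}
\]
Each multiplier $\varphi(g)$ has $\varphi(0)>0$ and $\varphi'(0)<0$. So $(\varphi(cg/N)/\varphi(0))^N\to e^{-g}$ for a suitable $c>0$. In all three implications, the multiplier can therefore be replaced by $e^{-g}$.

\step{Step III. Both signs.}
Let $g\in\cV_1\cup\cV_2$ and $v\in\cV_q$. For $t>0$ we have $e^{-tg}/t\in\cW$, so $v\exp((1-e^{-tg})/t)\in\cV_q$. Letting $t\to0$ gives $ve^{g}\in\cV_q$. In particular, $\psi_2e^{\mathbf n\cdot\psi}\in\cV_2$ for all $\mathbf n\in\N^d$. Moreover, $\cV_1$ is stable under multiplication by $e^{\pm g}$ for $g\in\cV_2$.

Polynomials in $e^{\psi_1},\dots,e^{\psi_d}$ are dense in $C^1([0,1]^d)$. It follows that $\psi_1e^{\psi_2g}\in\cV_1$ for every smooth $g$. The choice $g=\psi_2^{-1}\log(1+\Phi/(t\psi_1))$, extended by zero, gives $\Phi+t\psi_1\in\cV_1$. Hence $\Phi\in\cV_1$. Finally, $e^{-t\Phi}/t\in\cW$, and $1/t-e^{-t\Phi}/t\to\Phi$ as $t\to0$.
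\end{proof}

\subsection{The network}

\begin{proof}[Proof of Proposition \ref{P2}]
\step{Step I. Interpolation.}
We regard $F$ as a smooth function of $\psi\in[0,1]^d$, which is possible by (A2). For $\bar x\in\cE$, choose bump functions $0\le\chi_{\bar x}\le1$ with $\chi_{\bar x}(\bar x)=1$. Let their supports be disjoint and so small that all $F_i>1-K$ on them. By (A1), Lemma~\ref{Lcircuit} applies to each $\chi_{\bar x}$ and to each $F_i+K-\sum\chi_{\bar x}$.

Fix one circuit with outputs $\tilde\chi_{\bar x}$ and $\tilde F^0_i$ close to $\chi_{\bar x}$ and to $F_i-\sum\chi_{\bar x}$. Put
\[
\tilde F_i=\tilde F_i^0+\sum_{\bar x\in\cE}t_{i\bar x}\tilde\chi_{\bar x}.
\]
The matrix of values of the $\tilde\chi_{\bar x}$ on $\cE$ is rational and close to the identity. If the approximations are good enough, we can therefore give $\tilde F$ any rational values on $\cE$ that are close enough to those of $F$. The coefficients $t_{i\bar x}$ are then rational and lie in $[\frac12,2]$, and $\|\tilde F-F\|_{C^1([0,\infty)^d)}\le\delta/2$. Each $\tilde F_i$ is an output. From now on, constants may depend on this circuit, but not on the small rational number $\eta$, the campaign or the solution.

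\step{Step II. The weights.}
Put $b_q=1/G_q(\lambda^{(q)})$ and
\[
\Gamma_q(\lambda,\mu)=b_q(\beta^S_q\pi_S+\beta^W_q\pi_W)-\sigma_q ,
\]
where $\pi$ is evaluated at the warning pressure $\lambda$, with $\mu_q=\mu$ and $\mu_{3-q}=0$. Then $\Gamma_q(\lambda^{(q)},0)=0$ and $\kappa_q:=-\partial_\lambda\Gamma_q(\lambda^{(q)},0)>0$.

We add $d$ \emph{core} clusters $i=1,\dots,d$. In core $i$, write $q=q(i)$, call $V_q$ the \emph{resident} virus, and put $x_i=\eta^{-2}I_{qi}$. The only incoming virus link of the core is a loop of weight $b_q$. The core sends a virus link of weight $\eta^{-2}$ to sensor $i$.

For each $i\in\cI$ we add a channel with intensity $u_i$ and no incoming links. It sends a warning link of weight $\eta^2/k$ to core $i$. The intensity may be replaced by a link of weight $u_i/(kW^*)$ from the beacon. The argument below covers both cases.

We choose the remaining warning links into core $i$ so that its stationary pressure is
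\[
\bar\lambda_i(x)=\lambda^{(q)}-\frac{\eta}{\kappa_q}\tilde F_i(x)+\mathbf 1_{\{i\in\cI\}}\,\eta^2\pi_W(u_i,0,0).
\]
By \eqref{output}, this takes nonnegative links of size $O(\eta)$ from the relays and a positive link from the beacon. The matrix $B$ is triangular in the order: cores, sensors, relays. The matrix $A$ is triangular in the order: beacon, channels, relays, cores. Clusters not named are isolated in the respective layer.

Define
\[
\hat F_i(x)=\eta^{-1}\Gamma_q\big(\bar\lambda_i(x),\,b_q\eta^2x_i\big).
\]
Then $\hat F=\tilde F+O(\eta)$ in $C^1([0,21]^d)$. For $u=0$ and $\bar x\in\cE$, the equation $\hat F_i(\bar x)=F_i(\bar x)$ prescribes a value $\tilde F_i(\bar x)=F_i(\bar x)+O(\eta)$. This value is rational, because $\Gamma_q$ is linear-fractional in $\lambda$. We impose these values by Step I.

For a general $u$, only the input components change. Let $\lambda_g$ solve $\Gamma_1(\lambda_g,0)=\eta g$. The input coordinates vanish on $\cE$, so $\hat F$ is a $\delta$-copy for small $\eta$, with shifts
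\[
\Delta_i(g)=g-\eta^{-1}\Gamma_1\big(\lambda_g+\eta^2\pi_W(u_i,0,0),\,0\big).
\]
These are rational functions of $u_i$ that are strictly increasing and vanish at $0$. Formula \eqref{reading} now defines the required function $\phi$. By Lemma~\ref{Lpoisson}, we also have, for all $x\ge0$ with $x_i\ge20$,
\begin{equation}\label{cap}
\hat F_i(x)\le\eta^{-1}\Gamma_q(\bar\lambda_i(x),0)\le\tilde F_i(x)+C\eta\le-\tfrac12 .
\end{equation}

\step{Step III. Every positive solution becomes slow.}
Consider a core with resident $V_q$, and write $b=b_q$. For large $t$, its warning pressure is $\lambda^{(q)}+O(\eta)$, whatever the relays do. For each virus $V_r$, take $\beta,\ell,c_*$ from Lemma~\ref{Lpoisson} at $\lambda^{(q)}$, and put
\[
\mathcal L_r=\log I_r+bX\ell+bc_*I_r .
\]
We have $\mu_r=bI_r$, and $bG_r(\lambda^{(q)})\le1$ by \eqref{cross}. Differentiation gives
\[
\dot{\mathcal L}_1\le C\eta-bc_*\sigma_1I_1,\qquad
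\dot{\mathcal L}_2\le C\eta+CI_1-bc_*\sigma_2I_2 .
\]
The differences $\mathcal L_r-\log I_r$ are bounded. Hence eventually $I_1\le C\eta$, and then also $I_2\le C\eta$. By Lemma~\ref{Ltrack}, the core is eventually within $C\eta$ of $\pi(\lambda^{(q)},0,0)$. By \eqref{cross}, its nonresident virus then decays exponentially. For the resident, from some time on,
\begin{equation}\label{slow}
|\dot x_i|\le C\eta x_i,\qquad x_i\le C/\eta,\qquad\text{and so}\qquad |\dot\psi|+\eta|\dot x|\le C\eta .
\end{equation}

\step{Step IV. The error estimate.}
Define a reference state $Y(x)$ of the network. The beacon, channels, sensors and relays are in their stationary states for $x$ and $u$. Core $i$ is in the state $\pi$ for the pressures $\bar\lambda_i(x)$, $\mu_q=b_q\eta^2x_i$ and $\mu_{3-q}=0$. Put $\tilde X=X-Y(x)$. Let $\iota(t)$ be the sum of the deviation of the beacon and the nonresident fractions in the cores.

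We apply Lemma~\ref{Ltrack} to the channels, the sensors and then the relays in order. The pressure error of a relay is bounded by a constant times the deviations of the earlier clusters. For all these clusters we obtain
\[
|\tilde X_j|\le Ce^{-ct}|\tilde X(0)|+C\,\cK\big(|\dot\psi|+\eta^{-2}\iota\big).
\]
The pressure error of a core is at most $C\iota$ plus $C\eta$ times these deviations. Its reference state moves with speed at most $C\eta(|\dot\psi|+\eta|\dot x|)$. The logarithmic growth rate of its resident is $b_q(\beta^S_qS+\beta^W_qW)-\sigma_q+O(\iota)$. One more application of Lemma~\ref{Ltrack} gives $\dot x_i=\eta x_i(\hat F_i(x)+e_i)$, where
\begin{equation}\label{err}
\begin{gathered}
|e|\le C\,\cK\big(|\dot\psi|+\eta|\dot x|\big)+r(t),\\
r(t)=C\eta^{-1}e^{-ct}|\tilde X(0)|+C\eta^{-2}(\iota+\cK\iota).
\end{gathered}
\end{equation}

Place the time origin so late that \eqref{slow} holds from then on. The remainder $r$ decays exponentially, so eventually $|e|\le C\eta$. By \eqref{cap}, $x$ eventually stays in $(0,21]^d$. We have $|\dot\psi|\le C|\dot x|$, and
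\[
\int_{t_1}^{t_2}\cK v\le C\Big(\int_{t_1}^{t_2}v+\sup v\Big)\qquad\text{for }v\ge0 .
\]
In the slow time $s=\eta t$, this gives on every late interval
\[
\int|e|\,ds\le C\eta\Big(1+\int|x'|\,ds\Big).
\]
For small $\eta$, statement (i) follows.

\step{Step V. Prepared states.}
Let $x^0$ be a point of the given open set. The resident fraction of core $i$ in $Y(x^0)$ is
\[
\eta^2x^0_i\big(1+\eta\hat F_i(x^0)/\sigma_q\big).
\]
Change it to $\eta^2x_i^0$, and compensate in $R$. Consider all positive states close enough to the resulting state. They have $x(0)$ in the given set and $|\tilde X(0)|\le C\eta^3$, and $\iota(0)$ is as small as we wish.

As long as $x\in(0,21]^d$ and $\iota\le\eta$, Lemma~\ref{Ltrack} keeps each core within $C\eta$ of $\pi(\lambda^{(q)},0,0)$. Then \eqref{slow} holds, and $\iota(t)\le Ce^{-ct}\iota(0)$. By \eqref{err}, $r(t)\le C\eta^2e^{-ct}$ and $|e|\le C\eta$. By \eqref{cap}, no $x_i$ reaches $21$. So these bounds hold for all $t\ge0$, and Step IV applies with $t_0=0$. This proves (ii).

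\step{Step VI. The equilibrium.}
The state $Y(0)$ is a disease-free equilibrium. If $x\to0$, then $\dot x\to0$, and Step IV gives $X\to Y(0)$.

The linearized equations for the infected fractions at $Y(0)$ involve no other variables, and they are triangular. The diagonal entry is $\eta\hat F_i(0)<0$ for a resident. It is negative for a nonresident, by \eqref{cross}, and it equals $-\sigma_q$ outside the cores. The remaining part of the Jacobian is block triangular in the order of $A$. Its diagonal blocks are the Jacobian of the beacon and generators restricted to vectors of sum zero. All of them are Hurwitz, which proves (iii).
\end{proof}

\section{Examples}\label{sec:examples}

We take $m=1$ and the network of Theorem~\ref{main}, with any rational rates satisfying \eqref{H}. The examples differ only in the rational entry $a^*$.

\step{Example I: no threshold.}
The irrational numbers of $[0,1]$ form an effectively $G_\delta$ set. So, for a suitable $a^*$, every irrational intensity eradicates both viruses, while under every rational intensity both persist from an open set of states. Linear stability holds in both cases. The opposite behaviour occurs on no network, since the rationals are not $G_\delta$ by Baire's theorem.

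\step{Example II: complexity of verification and of design.}
Given a program, let $O_h=\R$ if it halts on input $h$, and $O_h=\emptyset$ otherwise. The campaign $u=0$ is then eradicating exactly when the program halts on all inputs. That property is $\Pi^0_2$-complete \cite{Rogers}. Step I of the proof of Theorem~\ref{main} gives the matching upper bound. Hence deciding from $a^*$ whether $u=0$ is eradicating is $\Pi^0_2$-complete. In particular, neither eradication nor its failure has a complete system of finite, algorithmically checkable certificates.

Next, take a computable tree of finite sequences of positive integers. Let $U$ be the set of irrational numbers in $[0,1]$ whose continued fraction is an infinite branch of the tree. This set is effectively $G_\delta$: let $O_h$ be the union of the open intervals belonging to the nodes of length $h$, with the $h$th rational removed. The existence of an infinite branch is $\Sigma^1_1$-complete \cite{Rogers}, and nonemptiness of an effectively $G_\delta$ set is a $\Sigma^1_1$ property. Hence deciding from $a^*$ whether \emph{some} constant campaign is eradicating is $\Sigma^1_1$-complete. No finite iteration of the halting oracle decides this problem.

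\step{Example III: the cheapest campaign.}
Enumerate the sentences of first-order arithmetic. Let $\mathsf t_n\in\{0,1\}$ be the truth value of the $n$th sentence, and put $u^*=\sum_{n\ge1}2\mathsf t_n3^{-n}$. This is the only point of the Cantor set whose digits obey the inductive definition of truth. Each clause of that definition either concerns finitely many digits or says that a true existential sentence has a true instance. So the clauses define an effective sequence of relatively open sets. The Cantor set is effectively $G_\delta$, and hence so is $\{u^*\}$.

For a suitable $a^*$, therefore, $u^*$ is the only eradicating campaign. It is the cheapest eradicating constant campaign for every cost function, and its ternary digits decide every sentence of arithmetic.

\section{Conclusions}\label{sec:concl}

Under the rate inequalities \eqref{H}, we have characterized the sets of constant warning campaigns that can eradicate two viruses in the SWIRS model on weighted directed networks. They are the $G_\delta$ sets, and for rational weights the effectively $G_\delta$ sets. Consequently, an exact threshold theory of global eradication in this model must restrict the networks or the rates.

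The theorem concerns the deterministic equations. The construction uses finely tuned weights of very different sizes and arbitrarily small infected fractions, and we make no claim about finite populations. It also uses reducible layers, which allow different clusters to store independent registers. The possible regions for strongly connected or symmetric layers, and the corresponding question for time-dependent controls, remain open.

\begin{thebibliography}{99}\small
\bibitem{AFP} G.~P. Andrade, R.~Frongillo and G.~Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.
\bibitem{AMP} E.~Asarin, O.~Maler and A.~Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. \emph{Theoret. Comput. Sci.} 138, 1995.
\bibitem{BK} B.~Baeumer and C.~Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.
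\bibitem{BBKPT} V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou and J.~N. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoret. Comput. Sci.} 255, 2001.
\bibitem{Funk} S.~Funk, E.~Gilad, C.~Watkins and V.~A.~A. Jansen. The spread of awareness and its impact on epidemic outbreaks. \emph{Proc. Natl. Acad. Sci. USA} 106, 2009.
\bibitem{GC} G.~Gatti and G.~Como. On the dynamic behavior of the network SIRS epidemic model. arXiv:2604.21065, 2026.
\bibitem{Granell} C.~Granell, S.~G\'omez and A.~Arenas. Dynamical interplay between awareness and epidemic spreading in multiplex networks. \emph{Phys. Rev. Lett.} 111, 2013.
\bibitem{Hirota} D.~Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.
\bibitem{HS} J.~Hofbauer and K.~Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
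\bibitem{Korda} M.~Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.
\bibitem{KV} V.~Kozlov and S.~Vakulenko. On chaos in Lotka--Volterra systems: an analytical approach. \emph{Nonlinearity} 26, 2013.
\bibitem{KS} S.~A. Kurtz and J.~Simon. The undecidability of the generalized Collatz problem. In \emph{Theory and Applications of Models of Computation}, Springer, 2007.
\bibitem{LY} A.~Lajmanovich and J.~A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. \emph{Math. Biosci.} 28, 1976.
\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{PSS} V.~M. Preciado, F.~Darabi Sahneh and C.~Scoglio. A convex framework for optimal investment on disease awareness in social networks. arXiv:1308.3662, 2013.
\bibitem{Rogers} H.~Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
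\bibitem{SLL} I.~O. Shevchenko, J.~Liu and X.~Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.
\bibitem{TGFPZ} V.~Taynitskiy, E.~Gubar, D.~Fedyanin, I.~Petrov and Q.~Zhu. Optimal control of joint multi-virus infection and information spreading. arXiv:2007.09745, 2020.
\bibitem{WNPP} N.~J. Watkins, C.~Nowzari, V.~M. Preciado and G.~J. Pappas. Optimal resource allocation for competitive spreading processes on bilayer networks. arXiv:1512.05299, 2015.
\bibitem{YAL} M.~Ye, B.~D.~O. Anderson and J.~Liu. Convergence and equilibria analysis of a networked bivirus epidemic model. arXiv:2111.07507, 2021.
\end{thebibliography}

\end{document}
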